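# Blind Attacks on the Trusted-Node Filter: Tight Regret Bounds for R-DOCO on Complete Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** R-DOCO, the resilient online algorithm of Kong, Xu and Pan, discards every untrusted value outside the range of the trusted states. We determine how well this filter resists blind attackers, who fix their signals in advance and never observe the network. The setting is scalar estimation with i.i.d. uniform noise over $T$ rounds, on a complete network with a fixed number $n_0\ge2$ of trusted sensors and $m\ge1$ broadcasting attackers. The step size is $\eta/t$ with $1\le\eta\le T^{1/10}$. Put $\nu=\min\{1,m/\ln T\}$. The worst-case expected regret is $\Theta(T\nu^2)$ if the attackers know the estimated parameter, and $\Theta(T\nu^3)$ if it is uniformly random and hidden from them. One blind attacker can therefore force regret of order $T/\ln^2T$, which rules out the published polylogarithmic bound. The proof rests on a new fact about random walks. A single site with any fixed bias, relocated according to a predetermined schedule, can give a simple random walk an expected displacement of order $T/\ln T$, and no more. All bounds are asymptotic, with unoptimized constants.

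**Keywords:** resilient online optimization; trusted nodes; oblivious adversary; regret lower bound; controlled random walk

**MSC:** 68M14; 90C25; 60G50

## 1. Introduction

In distributed online optimization, a network of agents tries to match the best fixed decision for a sum of local costs that are revealed over time. One way to protect such a network is to secure some agents and to accept an untrusted value only when it lies between trusted ones. This filter was introduced for static problems in [1]. Kong, Xu and Pan [2] combined it with projected online gradient descent in the algorithm R-DOCO. They stated a polylogarithmic regret bound for any number of adversarial nodes, and listed its improvement as future work.

Several obstacles to such bounds are known. When the honest agents have different costs, their exact sum cannot in general be minimized [3,4], and the $O(\ln^2T)$ bound of [5] accordingly concerns a reweighted regret. Linear regret for a class of robust aggregation rules was established in [6], even with i.i.d. losses. A related lower bound for memoryless aggregation appears in [7]. These obstacles rely on heterogeneous costs, on attackers who know the current iterate, or on rules such as the median, whose output is shifted even by a remote value.

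The sensor experiment in [2] points to a case with none of these features. The sensors measure a common parameter, the attackers broadcast fixed functions of time, and remote values have no effect. We call such attackers *blind*. The acceptance window has width $O(1/t)$, while its location fluctuates on the scale $t^{-1/2}$ when there is no attack. One would therefore guess that a blind signal is rarely accepted and that logarithmic regret survives.

We show that this guess is wrong. For a complete network of trusted sensors with uniform noise, we find the order of the worst-case regret jointly in the horizon and the number of blind broadcasting attackers. One attacker who knows the parameter achieves $\Theta(T/\ln^2T)$, and order $\ln T$ attackers are necessary and sufficient for linear regret.

The underlying question is how far a random walk can be moved by a local perturbation that does not see the walk. Several ideas in our answer have precedents. A travelling perturbation is known to generate a current [8,9]. A predetermined wave of infinitely many modified edges can make a walk transient [10, Example 3.5]. Gains in density were compounded across scales in [11], for martingales that can be controlled at every site. Capturing a tracking loop and then dragging it away is a familiar spoofing tactic [12]. To our knowledge, two things are new: the current of a *single* perturbation can be amplified without bound, and the resulting speed limit has exact order $\min\{1,m/\ln T\}$ for $m$ perturbations.

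Section 2 gives the model. Section 3 describes the attack and reduces R-DOCO to a random walk. Section 4 states and proves the main results, Section 5 gives two examples, and Section 6 concludes.

Throughout, $P_\Omega$ is the projection onto $\Omega$, and $c,C$ are positive constants that may change from line to line. We use the Azuma–Hoeffding inequality [13] in the following form. If $M_0=0$ and each increment of the martingale $M$ lies, given the past, in an interval of length 4, then $\mathbb P(\max_{s\le n}|M_s|\ge y)\le2e^{-y^2/(8n)}$.

## 2. Network Model and Problem Formulation

### 2.1. Network Model

**Assumption 1.** *The network is a complete graph on $n_0\ge2$ trusted nodes and $m\ge1$ malicious nodes. In each round, a malicious node sends the same value to all its neighbors.*

The trusted nodes then form a connected dominating set, as required in [2]. Their states $\mathbf x(t)=(x_1(t),\dots,x_{n_0}(t))$ lie in $\Omega=[-3,3]$, and $\mathbf x(1)$ is arbitrary but fixed. Let $a(t)$ be the multiset of malicious values in round $t$. A value outside $\Omega$ is always rejected. We call its sender *silent* and omit it from $a(t)$.

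For $u\in\mathbb R^{n_0}$ and a finite multiset $A$, let $\Phi(u,A)$ be the arithmetic mean of $u_1,\dots,u_{n_0}$ and those points of $A$ that lie in $[\min_iu_i,\max_iu_i]$. Under Assumption 1, R-DOCO reads

$$d(t)=\Phi(\mathbf x(t),a(t)),\qquad x_i(t+1)=P_\Omega[d(t)-\alpha(t)g_i(t)],\tag{1}$$

where $g_i(t)$ is the derivative of the local cost $f_t^i$ at $x_i(t)$. When convenient, we let the recursion continue beyond round $T$.

### 2.2. Problem Formulation

**Assumption 2.** *The costs are $f_t^i(x)=\frac12(x-z-\xi_i(t))^2$, where $z\in[-1,1]$ and the $\xi_i(t)$ are independent and uniform on $[-1,1]$. The step size is $\alpha(t)=\eta/t$ with $1\le\eta\le T^{1/10}$.*

These costs are 1-strongly convex and 5-Lipschitz on $\Omega$. The step size of [2] has $\eta=(n_0+m)^{n_0}/n_0$, which is covered whenever $n_0+m\le T^{1/(10n_0)}$.

**Definition 1.** *A blind attack is a possibly random sequence $(a(t))_t$ that is independent of the noise $(\xi_i(t))_{i,t}$.*

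The individual regret of a trusted node $j$ is

$$Reg_T^j=\sum_{t=1}^T\sum_{i=1}^{n_0}f_t^i(x_j(t))-\min_{x\in\Omega}\sum_{t=1}^T\sum_{i=1}^{n_0}f_t^i(x).\tag{2}$$

The state $x_j(t)$ is independent of the noise of round $t$, and the minimizer in (2) is $z$ plus the mean of all the noise variables. Hence

$$\mathbb E\,Reg_T^j=\frac{n_0}2\sum_{t=1}^T\mathbb E(x_j(t)-z)^2+\frac16.\tag{3}$$

## 3. The Sweep Attack

### 3.1. Attack Design

We describe the attack for a general class of walks.

**Definition 2.** *A gated rule consists of a probability law $\Lambda$ on a Borel set $\mathcal U$ in a Euclidean space and a measurable function $\Phi(u,A)\in[-2,2]$ of $u\in\mathcal U$ and a finite multiset $A\subset\mathbb R$, such that:*

1. *$\Phi(u,A)=\Phi(u,A\cap[-2,2])$;*
2. *under $\Lambda$, the free step $\zeta=\Phi(u,\emptyset)$ has mean zero and variance $2D>0$.*

The filter in (1) is a gated rule, with $\mathcal U=[-2,2]^{n_0}$ and $\Lambda$ uniform on $[-1,1]^{n_0}$.

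**Definition 3.** *An $m$-schedule of length $\tau$ is a possibly random sequence $A_0,\dots,A_{\tau-1}$ of multisets with at most $m$ points each. A $\delta$-walk driven by it is a process*

$$X_{s+1}=X_s+\Phi(u_s,A_s-X_s),\tag{4}$$

*where, given the schedule and the past, the law of $u_s$ depends only on $(A_r,u_r)_{r<s}$ and is within total variation distance $\delta$ of $\Lambda$.*

For the 0-walk, the $u_s$ are i.i.d. and independent of the schedule. Coupling step by step shows that a $\delta$-walk agrees with the 0-walk for $\tau$ steps with probability at least $1-\tau\delta$.

**Definition 4.** *An $m$-sweep with positive parameters $(\tau,\ell,w,h,\delta)$ is an $m$-schedule of length $\tau$, with all points in $[-w,\ell+w]$, such that every $\delta$-walk started at any $X_0\ge0$ satisfies $\mathbb P(X_\tau<\ell)\le e^{-h}$.*

A sweep thus moves a one-sided barrier from $0$ to $\ell$. The attack chains sweeps together, scaled to the current step size.

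> **Algorithm 1: Sweep attack**
>
> **Input:** a guess $\hat z$, a margin $\beta>0$, and an $m$-sweep.
>
> Stay silent through round $t_0=\lceil T/4\rceil$, and set $b_0=\hat z-2\beta$.
>
> **for** $k=0,1,\dots$, with $t_k=t_0+k\tau$, **do**
>
> 1. Draw an independent copy $(A_s)$ of the sweep.
> 2. For $0\le s<\tau$, broadcast $a(t_k+s+1)=b_k+\alpha(t_k)A_s$.
> 3. Set $b_{k+1}=\min\{b_k+\alpha(t_k)\ell,\ \hat z+3\beta\}$.
>
> **end**

### 3.2. Reduction to a Gated Walk

The gradients are bounded by 5, the projection is nonexpansive, and $d(t)$ lies between the trusted states. Therefore, for $t'>t$,

$$|x_i(t')-d(t)|\le5(t'-t)\alpha(t),\qquad|d(t')-d(t)|\le5(t'-t)\alpha(t).\tag{5}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, let the attack be blind, and let $T$ be large. Take $\sqrt T\le t\le T$ and $1\le H\le T^{1/10}$, and write $\alpha=\alpha(t)$. Condition on the history up to the computation of $d(t)$, and let $\omega$ satisfy $|d(t)-z-\omega|\le1/2$. Then*

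$$X_s=\frac{d(t+s)-d(t)}\alpha+\omega s,\qquad A_s=\frac{a(t+s+1)-d(t)}\alpha+\omega(s+1)\tag{6}$$

*define a $\delta$-walk of length $H$ and its schedule, with $\delta=C_*(|d(t)-z-\omega|+H\alpha)$. The constant $C_*\ge1$ depends only on $n_0$.*

**Proof.** The projection is inactive in rounds $r\ge\sqrt T$. Indeed, if $x_i(r)\ge2$, then $g_i(r)\ge0$ and the argument of $P_\Omega$ is at most $d(r)\le3$. Otherwise it is at most $2+15\alpha(r-1)\le3$, because $|x_i(r)-d(r)|\le10\alpha(r-1)$. The lower endpoint is symmetric.

The filter commutes with increasing affine maps, so (4) holds with

$$u_{s,i}=\frac{x_i(t+s+1)-d(t+s)}\alpha+\omega=\frac t{t+s}\big(\xi_i(t+s)+z-x_i(t+s)\big)+\omega.$$

Here $t/(t+s)=1-O(H\alpha)$ and $x_i(t+s)=d(t)+O(H\alpha)$. Given the past, the $u_{s,i}$ are therefore independent and uniform on intervals whose endpoints are within $|d(t)-z-\omega|+O(H\alpha)$ of $\pm1$. Since $H\alpha\le T^{-3/10}$, these intervals lie in $[-2,2]$. The total variation bound follows by summing over the coordinates. □

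Call a schedule *bounded* if its points lie in a deterministic bounded interval. The *strength* of a bounded 1-schedule of length $\tau$ is

$$\kappa=\frac1\tau\int_{\mathbb R}\mathbb E[X_\tau-x\mid X_0=x]\,dx,\tag{7}$$

computed for the 0-walk. The integrand is bounded and compactly supported. The strength is the average current that the schedule creates in a gas of walkers of unit density.

**Assumption 3.** *The gated rule has the following properties:*

1. *Some bounded 1-schedule has positive strength.*
2. *There is $K_0$ such that, for every $A$, the function $\pi_A(y)=\mathbb P(\Phi(u,A)=y\mid\zeta=y)$ satisfies $\mathbb E[-\ln\pi_A(\zeta)]\le K_0|A\cap[-2,2]|$.*

**Lemma 2.** *The filter in (1) satisfies Assumption 3.*

**Proof.** (1) Let $\chi(a)=\mathbb E\Phi(u,\{a\})$, which vanishes for $|a|>1$. For $|a|\le1$, put $p=(1+a)/2$. An accepted point adds $(a-\zeta)/(n_0+1)$ to the step. Subtracting the cases in which all $u_i$ lie on one side of $a$ gives

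$$(n_0+1)\chi(a)=2p-1-p^{n_0+1}+(1-p)^{n_0+1}.$$

Thus $\chi$ is odd. It is not identically zero, since the right side has derivative $1-n_0$ at $p=1$.

A step with the schedule point at 0 first translates $x$ to $y=x+\zeta$. It then multiplies $y$ by $\lambda=n_0/(n_0+1)$ if $y$ lies in $I=[\zeta-\max_iu_i,\ \zeta-\min_iu_i]$. The step therefore sends Lebesgue measure to the density $1+q$, where

$$q=\mathbb E[\lambda^{-1}\mathbf 1_{\lambda I}-\mathbf 1_I],\qquad\int y^2q(y)\,dy=(\lambda^2-1)\,\mathbb E\int_Iy^2\,dy<0.$$

Since $\int\chi=0$, the two-step schedule $(\{0\},\{a\})$ has strength $\frac12(q*\chi)(a)$. The functions $q$ and $\chi$ are nonzero and compactly supported. Their Fourier transforms are thus nonzero entire functions, and so $q*\chi\ne0$. As $\int q*\chi=0$, the strength is positive for some $a$.

(2) Given $\zeta=y\in(-1,1)$, the vector $u$ is uniform on a convex slice of the cube, of dimension $n_0-1$, that contains $(y,\dots,y)$. Shrinking the slice about this point by a factor $r\le1$ gives a subset of probability $r^{n_0-1}$, on which all $|u_i-y|<2r$. No point is accepted on this subset if $2r\le\operatorname{dist}(y,A\cap[-2,2])$. Hence

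$$-\ln\pi_A(y)\le(n_0-1)\sum_{a\in A\cap[-2,2]}\ln^+\frac2{|y-a|}.$$

The density of $\zeta$ is at most $n_0/2$, and each summand has integral 4. So $K_0=2n_0(n_0-1)$ works. □

## 4. Main Results

Write $\nu=\min\{1,m/\ln T\}$.

**Theorem 1 (Regret under Blind Attacks).** *Suppose Assumptions 1 and 2 hold. There are $c,C,T_0>0$, depending only on $n_0$, such that the following hold for $T\ge T_0$ and every trusted node $j$.*

1. *For each $z\in[-1,1]$, with the supremum over all blind attacks,*
$$cT\nu^2\le\sup\mathbb E\,Reg_T^j\le CT\nu^2.\tag{8}$$
2. *If $z$ is uniform on $[-1,1]$, and $z$, the noise and the attack are mutually independent, then*
$$cT\nu^3\le\sup\mathbb E\,Reg_T^j\le CT\nu^3.\tag{9}$$

The corresponding statement for random walks is as follows.

**Theorem 2 (Speed of a Blindly Steered Walk).** *Suppose a gated rule satisfies Assumption 3. There are $c,C,T_0>0$, depending only on the rule, such that for all $m\ge1$ and $T\ge T_0$ the 0-walk satisfies*

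$$cT\nu\le\sup\mathbb E[X_T-X_0]\le CT\nu,$$

*where the supremum is over all $m$-schedules of length $T$.*

**Remark 1.** The attacks that we construct are random. By averaging, the suprema in both theorems are unchanged if only deterministic signals are allowed.

### Proof of the Main Results

The lower bounds use three steps: amplify the strength, turn high strength into a sweep, and trade speed for reliability. The upper bounds follow because a walk that is moved too fast has many chances to escape.

The first two steps use the following construction. Fix a smooth probability density $\theta$, supported in $[-2,1]$, with $\theta\ge1/3$ on $[-1,0]$. Let $\Gamma$ be a bounded 1-schedule of length $\tau$ and strength $\kappa>0$. Fix $v,S>0$, take a large integer $N$, and put $R=\sqrt{N\tau/S}$.

The *rescaled schedule* consists of $N$ slots of length $\tau$, so its length is $SR^2$. Slot $k=0,\dots,N-1$ runs an independent copy of $\Gamma$ translated by $vk\tau/R+RV_k$, where the $V_k$ are independent with density $\theta$. For the 0-walk, set

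$$Y_k=X_{k\tau}/R-vk\tau/R^2,\qquad\Delta_k=X_{(k+1)\tau}-X_{k\tau}.$$

Then $(Y_k)$ is a Markov chain and $|\Delta_k|\le2\tau$. The error terms below refer to $R\to\infty$ with all else fixed, and are uniform in the starting point.

If $g$ is the integrand in (7), then $\mathbb E[\Delta_k\mid Y_k=y]=R^{-1}\int g(x)\theta(y-x/R)\,dx$. Moreover, the copy in slot $k$ lands within reach of the walk with probability $O(1/R)$. Consequently,

$$\mathbb E[\Delta_k\mid Y_k=y]=\frac{\kappa\tau\theta(y)}R+O(R^{-2}),\qquad\mathbb E[\Delta_k^2\mid Y_k=y]=2D\tau+O(R^{-1}).\tag{10}$$

Put $\mathcal LF=DF''+(\kappa\theta-v)F'$. If the first three derivatives of $F$ are bounded, Taylor's formula and (10) give

$$\mathbb EF(Y_N)-F(Y_0)=\frac SN\sum_{k=0}^{N-1}\mathbb E\,\mathcal LF(Y_k)+O(R^{-1}).\tag{11}$$

**Lemma 3.** *Under Assumption 3(1), there are bounded 1-schedules of arbitrarily large strength.*

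**Proof.** Let $\kappa^*$ be the supremum of the strengths. We show that $\kappa^*\ge D(e^{\kappa/D}-1)$ for every attained strength $\kappa>0$. If $\kappa^*$ were finite, letting $\kappa\to\kappa^*$ would give $\kappa^*\ge D(e^{\kappa^*/D}-1)>\kappa^*$, a contradiction.

Define

$$W(y)=\frac vD\int_0^\infty\exp\Big(\frac\kappa D\int_y^{y+r}\theta-\frac{vr}D\Big)dr.$$

Then $DW'+(\kappa\theta-v)W=-v$ and $1\le W\le e^{\kappa/D}$. We have $W=1$ on $[1,\infty)$, and $W(y)-1=(W(-2)-1)e^{v(y+2)/D}$ for $y\le-2$. The range $r\ge3$ of the integral gives $W(-2)-1\ge(e^{\kappa/D}-1)e^{-3v/D}$. Hence $\psi(y)=\int_y^\infty(W-1)$ is bounded, nonnegative and nonincreasing, vanishes on $[1,\infty)$, and satisfies

$$v\,\psi(-\infty)\ge D(e^{\kappa/D}-1)e^{-3v/D}.\tag{12}$$

Let $Z=(X_{N\tau}-X_0)/R=Y_N-Y_0+vS$. The function $F(y)=y-\psi(y)$ has $F'=W$ and $\mathcal LF=-v$, so (11) gives

$$\mathbb EZ=\mathbb E\psi(Y_N)-\psi(Y_0)+O(R^{-1}).\tag{13}$$

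Write $Z=M+Q$ with $Q=R^{-1}\sum_k\mathbb E[\Delta_k\mid Y_k]$. By (10), $Q\ge-O(R^{-1})$ always, and the martingale part satisfies $\mathbb EM^2\le2DS+o(1)$. Together with (13), this yields

$$\mathbb EZ\ge-O(R^{-1}),\qquad\mathbb E|Z|\le\sqrt{2DS}+\psi(-\infty)+o(1).$$

The rescaled schedule has strength $S^{-1}\int\mathbb E[Z\mid Y_0=y]\,dy$. Take $S$ large, put $p_S=S^{-3/4}(\sqrt{2DS}+\psi(-\infty))$, and split the integral into three parts.

- If $1\le y\le vS-2S^{3/4}$, Markov's inequality gives $Y_N\le-S^{3/4}$ with probability at least $1-p_S-o(1)$. By (13), $\mathbb EZ\ge(1-p_S)\psi(-S^{3/4})-o(1)$.
- The other $y$ with $|y|\le\sqrt R$ contribute at least $-O(R^{-1/2})$.
- If $|y|>\sqrt R$, the walk starts at distance at least $R^{3/2}/2$ from all schedule points. By Azuma–Hoeffding, it coincides with the free walk except with probability $2e^{-cR}$. It always does so if $|y|>3SR$. Since $|Z|\le2SR$, this part contributes $O(R^2e^{-cR})$.

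Letting $R\to\infty$ gives $\kappa^*\ge(v-2S^{-1/4})(1-p_S)\psi(-S^{3/4})$. Now let $S\to\infty$, apply (12), and let $v\to0$. □

Call a sweep a *seed* if $h\ge10$ and $\ell\ge12w+108\sqrt{\tau h}$.

**Lemma 4.** *Under Assumption 3(1), some 1-sweep is a seed.*

**Proof.** Let $F$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Set $S=e^{-10}/(4D\|F''\|_\infty)$. By Lemma 3, choose $\Gamma$ so strong that $v=\kappa/3$ satisfies $vS-1\ge36+108\sqrt{10S}$.

On the support of $F'$ we have $\kappa\theta\ge v$, so $\mathcal LF\le D\|F''\|_\infty$. For $Y_0\ge0$ and large $R$, (11) gives $\mathbb P(Y_N<-1)\le e^{-10}/2$. By the coupling after Definition 3, the rescaled schedule is then a sweep with parameters

$$\big(SR^2,\ R(vS-1),\ 3R,\ 10,\ e^{-10}/(2SR^2)\big).$$

The choice of $v$ makes it a seed. □

**Lemma 5.** *If an $m$-sweep with parameters $(\tau,\ell,w,h,\delta)$ is a seed, then for every integer $K\ge0$ there is an $m$-sweep with*

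$$\tau_K=16^K\tau,\quad\ell_K\ge\max\{8^K\ell/2,\ w_K\},\quad h_K\ge2^{K-1}h,\quad\delta_K=2^{-K}\min\{\delta,\ \ell/(40\tau)\}.$$

**Proof.** We first describe one doubling step for an arbitrary sweep. A *pass* consists of eight independent copies, run consecutively and translated by $0,\ell,\dots,7\ell$. It takes a walk from $[0,\infty)$ to $[8\ell,\infty)$ except with probability $8e^{-h}$. Put

$$\Delta=32\sqrt{\tau h}+64\tau\delta,\qquad\sigma=w+4+\Delta.$$

Run one pass, followed by an independent pass translated by $-\sigma$.

Let $\mathcal E$ be the event that every sum of consecutive free steps $\Phi(u_s,\emptyset)$, $s<16\tau$, has modulus at most $\Delta$. These steps have conditional means of modulus at most $4\delta$, so Azuma–Hoeffding gives $\mathbb P(\mathcal E^c)\le2e^{-2h}$. Two facts hold on $\mathcal E$.

- We have $X_{8\tau}\ge-\sigma$. Indeed, during the first pass all steps taken below $-w-2$ are free, and the walk enters that region at a point no lower than $-w-4$.
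- If $X_{8\tau}\ge8\ell$, then the walk stays free and at least $8\ell-\Delta$ during the second pass, because the points of that pass are at most $8\ell-\Delta-4$.

So, on $\mathcal E$, the walk can end below $8\ell-\sigma$ only if the first pass fails and the second fails from an admissible starting point. The total failure probability is at most $66e^{-2h}\le e^{5-2h}$. Provided $8\ell>\sigma$, the new parameters are

$$(16\tau,\ 8\ell-\sigma,\ w+\sigma,\ 2h-5,\ \delta).\tag{14}$$

Now start from the seed, lower its tolerance to $\delta_K$, and apply (14) $K$ times. Then $h_k=5+2^k(h-5)\in[2^{k-1}h,2^kh]$, and

$$w_{k+1}\le2w_k+36\cdot6^k\sqrt{\tau h}+64\cdot16^k\tau\delta_K.$$

Put $p=w+9\sqrt{\tau h}\le\ell/12$ and $q=5\tau\delta_K\le2^{-K}\ell/8$. Induction gives $w_k\le6^kp+16^kq$. Since $\sigma_k\le w_{k+1}$, for $k\le K$ we obtain

$$8^{-k}\ell_k\ge\ell-\sum_{i=1}^k\big((3/4)^ip+2^iq\big)\ge\ell-3p-2^{K+1}q\ge\ell/2.$$

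Every doubling step is therefore valid. Finally, $w_K\le8^K(\ell/12+\ell/8)\le\ell_K$. □

**Lemma 6.** *Under Assumption 3(1), there are $c_0\in(0,1]$ and $C$ such that, for all $m\ge1$ and $T\ge3$, there is an $m$-sweep with*

$$\tau\le C\ln^5T,\qquad\ell\ge c_0\nu\tau,\qquad h=5\ln T,\qquad\delta=c_0\nu.$$

**Proof.** In Lemma 5, $h_K$ grows exponentially and $\ln\tau_K$ grows linearly. By Lemmas 4 and 5, we can therefore fix a 1-sweep $(\tau,\ell,w,h,\delta)$ with $\ell\ge\max\{1,w\}$ and $h\ge11+\ln M$, where $M=10^6\tau$. Steps are at most 2, so $\ell\le2\tau$.

We line up $m$ barriers, one behind another. In slot $k=0,\dots,Mm-1$, attacker $i=0,\dots,m-1$ runs an independent copy of this sweep translated by $k\ell-11i\tau$. For a $\delta$-walk with $X_0\ge0$, let $I_k$ be the least integer $i\ge0$ with $X_{k\tau}\ge k\ell-11i\tau$. Then $I_0=0$, and $I_{k+1}\le I_k+1$ because $2\tau+\ell\le11\tau$.

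Suppose $I_k=i<m$, and measure positions from $k\ell-11i\tau$. If the walk starts the slot at $4\tau$ or higher, then $I_{k+1}\le i$ surely. Otherwise it stays in $[-2\tau,6\tau]$, while the other attackers' points lie outside $(-7\tau,9\tau)$. Conditionally on their copies, it is then a $\delta$-walk driven by copy $i$ alone. In both cases $I_{k+1}>I_k$ has conditional probability at most $e^{-h}$. Thus

$$\mathbb P(I_{Mm}\ge m)\le\binom{Mm}me^{-hm}\le(Me^{1-h})^m\le e^{-10m}.$$

We have built an $m$-sweep with parameters

$$\big(Mm\tau,\ m(M\ell-11\tau),\ 13m\tau,\ 10m,\ \delta\big).$$

It is a seed, since $10^6-11\ge156+108\sqrt{10^7}$. Its tolerance and its ratio of advance to length do not depend on $m$.

Use this seed with $m'=\min\{m,\lceil\ln T\rceil\}$ attackers. Apply Lemma 5 with the least $K\ge0$ such that $2^Km'\ge\ln T$. Then $2^{-K}\ge\nu/2$, and the four claims follow, after lowering $h$ and $\delta$ if necessary. □

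The next lemma supplies all the upper bounds.

**Lemma 7.** *Under Assumption 3(2), there is $C$ with the following property. For every deterministic $m$-schedule of length $H\ge2$ with $B$ points in total, the 0-walk started at 0 satisfies*

$$\mathbb P\left(\frac{|X_H|}H>C\Big(\frac{\sqrt{mB/H}}{\ln H}+H^{-1/8}\Big)\right)\le CH^{-1/4}.$$

**Proof.** Put $v=C_1\sqrt{mB/H}/\ln H+H^{-1/8}$, with $C_1$ chosen below. We may assume that $H$ is large and $v\le1$. By reflection, it suffices to bound $\mathbb P(X_H>5vH)$.

*Step 1: the probability of escape.* Let $\bar X_r$ be a sum of $r$ independent free steps. For $r\ge1$,

$$\mathbb P(|\bar X_{r-1}-y|\le2)\le Cr^{-1/2}e^{-cy^2/r}.\tag{15}$$

Indeed, the Berry–Esseen theorem gives the bound $Cr^{-1/2}$, which suffices for $|y|\le4$. For $|y|>4$, split the sum into two independent halves. One half must have modulus at least $|y|/4$. Apply Azuma–Hoeffding to it and the first bound to the other half.

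Define

$$G(t,x)=K_0\sum_{s=t}^{H-1}\sum_{a\in A_s}\mathbb P(|x+\bar X_{s-t}-a|\le2).$$

Start the walk at $X_t=x$, and condition on its free steps $\zeta_s$, whose partial sums we denote by $\bar X$. The $u_s$ remain independent. Jensen's inequality and Assumption 3(2) give

$$\mathbb P(X_{s+1}-X_s=\zeta_s\text{ for }t\le s<H)=\mathbb E\prod_{s=t}^{H-1}\pi_{A_s-x-\bar X_{s-t}}(\zeta_s)\ge e^{-G(t,x)}.\tag{16}$$

*Step 2: good records are few in expectation.* Set $t_0=0$. Let $t_{j+1}$ be the first $t\in(t_j,H]$ with $X_t-vt\ge X_{t_j}-vt_j+1/v$, if there is one. Call the pairs $(t_j,x_j)$, with $x_j=X_{t_j}$, *records*. A record is *good* if $G(t_j,x_j)\le\frac14\ln H$.

Let $n=\lceil2\ln H\rceil$. Hoeffding's lemma gives $\mathbb Ee^{v\zeta/2}\le e^{v^2/2}$, so $\exp(\frac v2(\bar X_r-vr))$ is a supermartingale. A free continuation therefore produces $n$ further records with probability at most $e^{-n/2}\le1/H$. By (16), a good record is among the last $n$ records with conditional probability at least $H^{-1/4}-H^{-1}\ge\frac12H^{-1/4}$. Summing over $j$ shows that the expected number of good records is at most $2nH^{1/4}$.

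*Step 3: a fast path has many good records.* Suppose $X_H>5vH$. Each record raises $X_t-vt$ by at most $3/v$, so there are at least $v^2H$ records. Any two of them satisfy

$$|x_j-x_k|\ge v|t_j-t_k|+|j-k|/v.\tag{17}$$

Put $\rho=\ln H/(C_1m)$. By (15), the terms of $G(t_j,x_j)$ with $s-t_j+1\le\rho^2$ sum to at most $Cm\rho$.

For the remaining terms, fix $s$ and $a\in A_s$. Write $r_j=s-t_j+1$ and $y_j=a-x_j$. We claim that

$$\sum_{j:\,r_j>\rho^2}r_j^{-1/2}e^{-cy_j^2/r_j}\le C(1/\rho+v).\tag{18}$$

Let $k$ minimize $|y_j|$ among the indices in the sum. Then $|y_j|\ge|x_j-x_k|/2$, and we use (17) in two cases.

- If $|r_j-r_k|\le r_k/2$, the term is at most $Cr_k^{-1/2}\exp(-c(j-k)^2/(v^2r_k))$. These terms sum to at most $C(r_k^{-1/2}+v)$.
- Otherwise $r_j\le3|r_j-r_k|$. The arithmetic–geometric mean inequality gives $y_j^2\ge|r_j-r_k|\,|j-k|\ge r_j|j-k|/3$. These terms sum to at most $C/\rho$.

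This proves (18). Summing it over the $B$ points shows that at least half of the records satisfy

$$G(t_j,x_j)\le C\Big(m\rho+\frac B{\rho v^2H}+\frac B{vH}\Big)\le\frac{3C}{C_1}\ln H.$$

The last inequality uses $B\le mH$. The constant $C$ here does not depend on $C_1$, so we may take $C_1=12C$. There are then at least $v^2H/2\ge H^{3/4}/2$ good records. By Step 2 and Markov's inequality, $\mathbb P(X_H>5vH)\le4nH^{-1/2}\le H^{-1/4}$. □

**Proof of Theorem 2.** Take $X_0=0$. Run $\lfloor T/\tau\rfloor$ independent copies of the sweep of Lemma 6, translated by successive multiples of $\ell$, and leave the remaining steps free. All copies succeed with probability at least $1-T^{-4}$. Hence

$$\mathbb EX_T\ge(1-T^{-4})c_0\nu(T-\tau)-2T^{-3}\ge cT\nu.$$

For the upper bound, condition on the schedule. Then apply Lemma 7 with $H=T$ and $B\le mT$, together with $|X_T|\le2T$. □

**Proof of Theorem 1.** Let $T$ be large, and recall that $\nu\ge1/\ln T$.

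*Lower bounds.* Run Algorithm 1 with the sweep of Lemma 6 and $\beta=c_0\nu/(24C_*)$. Suppose $|\hat z-z|\le\beta$. Then $b_0\le z-\beta$, and every $b_k$ lies in $[z-3\beta,z+4\beta]$. Also $5\tau\alpha(t_k)\le\beta$.

For $\sqrt T\le t<t_0$, the attackers are silent and the projection is inactive. Writing $\bar\xi(t)$ for the mean noise of round $t$, we have

$$d(t+1)-z=(1-\alpha(t))(d(t)-z)+\alpha(t)\bar\xi(t).$$

So $V(t)=\mathbb E(d(t)-z)^2$ satisfies $V(t+1)\le(1-\alpha(t))V(t)+\alpha(t)T^{-2/5}$. Since $\alpha(t)\ge1/t$, this gives $V(t_0)\le CT^{-2/5}$. Hence $d(t_0)\ge b_0$ with probability $1-o(1)$.

Now suppose $d(t_k)\ge b_k$. If $d(t_k)\ge z+5\beta$, then $d(t_{k+1})\ge b_{k+1}$ by (5). Otherwise $|d(t_k)-z|\le5\beta$, and Lemma 1 applies with $\omega=0$ and $H=\tau$. It shows that $(d(t_k+s)-b_k)/\alpha(t_k)$ is a $\delta$-walk driven by the sweep, with a nonnegative starting point and $\delta\le6C_*\beta\le c_0\nu$. Thus $d(t_{k+1})\ge b_{k+1}$ except with conditional probability $T^{-5}$.

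With probability at least $1/2$, therefore, $d(t_k)\ge b_k$ for all $t_k\le T$. Until it reaches its cap, the barrier rises by at least $c_0\nu\tau/T\ge24\beta\tau/T$ per sweep. So $b_k=\hat z+3\beta\ge z+2\beta$ once $t_k\ge T/2$. By (5), $x_j(t)\ge z+\beta$ for $2T/3\le t\le T$, and (3) gives $\mathbb E\,Reg_T^j\ge cT\beta^2$.

Taking $\hat z=z$ proves the lower bound in (8). For (9), draw $\hat z$ uniformly from $[-1,1]$. Whatever $z$ is, $|\hat z-z|\le\beta$ has probability at least $\beta/2$, so the expected regret is at least $cT\beta^3$.

*Upper bounds.* If $\nu=1$, both bounds follow from (3). So assume $\nu=m/\ln T<1$, and condition on the attack. Put

$$H=\lfloor T^{1/10}\rfloor,\qquad t_k=\lceil\sqrt T\rceil+kH,\qquad e_k=d(t_k)-z,\qquad\varepsilon=T^{-1/80}.$$

For $t_k\le T$, apply Lemma 1 at $t_k$ with $\omega=e_k$. With $Z_k=X_H/H\in[-2,2]$, equation (6) becomes

$$e_{k+1}=(1-\lambda_k)e_k+\lambda_kZ_k,\qquad\lambda_k=H\alpha(t_k)\in[H/t_k,\ T^{-3/10}].\tag{19}$$

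Let $B_k$ count the malicious values in rounds $t_k+1,\dots,t_{k+1}$ that lie within $6\lambda_k$ of $d(t_k)$. Since $|e_k|\le4$, the other values give schedule points of modulus greater than $2H$. These are out of reach and may be deleted. The walk agrees with the 0-walk except with probability $C_*H\lambda_k\le C_*T^{-1/5}$. Lemma 7 now shows that, given the history up to $d(t_k)$,

$$|Z_k|\le C\frac{\sqrt{mB_k/H}}{\ln T}+C\varepsilon\quad\text{except with probability }C\varepsilon.\tag{20}$$

Let $\phi:[-4,4]\to[0,16]$ be convex. Since $1-\lambda_l\le t_l/t_{l+1}$, (19) implies, for $k>k_0$,

$$\mathbb E\phi(e_k)\le\max_{k_0\le l<k}\mathbb E\phi(Z_l)+16\,t_{k_0}/t_k.\tag{21}$$

As $B_l\le mH$, (20) gives $|Z_l|\le C_2\nu$ except with probability $C\varepsilon$. Apply (21) with $k_0=0$ to $\phi(x)=x^2$ and to $\phi(x)=\max\{|x|-C_2\nu,0\}$. For $t_k\ge T^{3/4}$ and every $z$, we obtain

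$$\mathbb Ee_k^2\le C\nu^2,\qquad\mathbb P\big(|e_k|>(C_2+1)\nu\big)\le C\varepsilon/\nu\le\nu.\tag{22}$$

Next let $z$ be uniform and independent of the attack. When $|e_k|\le(C_2+1)\nu$, every value counted by $B_k$ lies within $(C_2+2)\nu$ of $z$. A fixed value does so with probability at most $(C_2+2)\nu$. By (22), $\mathbb EB_k\le CmH\nu$ for $t_k\ge T^{3/4}$. For these $k$, (20) gives

$$\mathbb EZ_k^2\le\frac{Cm\,\mathbb EB_k}{H\ln^2T}+C\varepsilon\le C\nu^3.$$

Apply (21) again, now from the first $k_0$ with $t_{k_0}\ge T^{3/4}$. This gives

$$\mathbb Ee_k^2\le C\nu^3\qquad\text{for }t_k\ge T^{7/8}.\tag{23}$$

Finally, (5) gives $|x_j(t)-z-e_k|\le5T^{-3/10}$ for $t_k<t\le t_{k+1}$, and the rounds before $T^{7/8}+H$ contribute $O(T^{7/8})$ to (3). Substituting (22) and (23) into (3) proves the upper bounds in (8) and (9), respectively. □

## 5. Examples

**Example 1 (Three nodes).** Take two trusted sensors, one malicious node, and the step size $\alpha(t)=9/(2t)$ prescribed in [2]. Assumptions 1 and 2 of [2] hold on $\Omega$. By Theorem 1 and Remark 1, for every large $T$ some deterministic signal forces expected regret at least $cT/\ln^2T$. Thus the bound in [2, Theorem 1] fails even against predetermined signals, and no bound $O(T^{1-\epsilon})$ with $\epsilon>0$ can replace it. One invalid step there is inequality (27), which compares an unweighted sum with a weighted one although the summands may have different signs.

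**Example 2 (One biased site).** Fix $0<\epsilon<1/2$. A walk on $\mathbb Z$ moves right with probability $1/2$, except at one site $a_t$, where at time $t$ it does so with probability $1/2+\epsilon$. The sequence $(a_t)$ is chosen in advance and may jump. To see this as a gated rule, let $u$ be uniform on $[0,1]$. Put $\Phi(u,A)=1$ if

$$u<\tfrac12+\epsilon\,\mathbf 1\{A\cap[-\tfrac12,\tfrac12)\ne\emptyset\},$$

and $\Phi(u,A)=-1$ otherwise. A one-step schedule has strength $2\epsilon$, and $\pi_A\ge1-2\epsilon$, so Assumption 3 holds. By Theorem 2, the largest expected displacement after $T$ steps is $\Theta(T/\ln T)$, with constants depending on $\epsilon$. A biased site that stays fixed gives only $O(\sqrt T)$.

We have not estimated the constants, and the repeated rescaling behind Lemma 3 makes the construction very large. The results therefore say nothing about short horizons, such as the 100 rounds plotted in [2].

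## 6. Conclusions

For scalar estimation with uniform noise on a complete network of trusted sensors, the worst-case regret of R-DOCO against $m$ blind broadcasting attackers has order $T\min\{1,m/\ln T\}^2$. The exponent becomes 3 when the parameter is uniformly random and hidden as well. Since regret is always $O(T)$, keeping the states secret saves at most a factor of order $\ln^2T$ in this setting. These bounds concern R-DOCO itself, and Theorem 2 shows that the steering mechanism is present in every gated rule satisfying Assumption 3. It remains open to treat sparse graphs, normal nodes and vector states, and to find attacks that are effective at practical horizons.
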